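\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ML}{\hat\beta_N^{\mathrm{ML}}}
\newcommand{\PL}{\hat\beta_N^{\mathrm{MPL}}}
\allowdisplaybreaks

\title[Tensor Ising Models on Sparse Random Hypergraphs]{Efficient Estimation in Tensor Ising Models on Sparse Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

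\begin{document}

\begin{abstract}
We study estimation of the inverse temperature from one sample of the ferromagnetic $p$-tensor Ising model, $p\ge3$, on a hypergraph stochastic block model with bounded average degree and strictly positive block intensities. Call a temperature regular if the limiting specific heat is finite there. We prove that the regular temperatures form an open set of full measure. At every one of them, including those in the ordered phase, the Fisher information per vertex converges and the model is locally asymptotically normal. At these temperatures the pseudolikelihood estimate is not asymptotically equivalent to the maximum likelihood estimate. We construct a randomized polynomial-time estimate that is, and which needs no knowledge of the blocks or their intensities. Finally, when the hypergraph is unobserved but its law is known, we prove a sharp estimation threshold, located at a first-order phase transition whenever it is finite. Below it the sample is asymptotically uniform. Above it the parameter can be estimated consistently, and at rate $1/\sqrt N$ at regular temperatures.
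\end{abstract}

\maketitle

\section{Introduction}

The Ising model is the standard exponential family for binary outcomes that interact along a network. Usually only one configuration is observed, and the strength of the interaction must be estimated from it. The maximum likelihood (ML) estimate involves a partition function that is hard to compute in general. Most of the theory therefore concerns the maximum pseudolikelihood (MPL) estimate of Besag \cite{besag}, whose rates on general networks were obtained in \cite{chatterjee,BM}. Rates alone do not say how much information the sample contains, or whether a tractable procedure can extract all of it.

Mukherjee, Son and Bhattacharya \cite{MSB} took up these questions for interactions among groups of $p$ vertices. For a $p$-uniform hypergraph $G_N$ on $[N]=\{1,\dots,N\}$, identified with its set of edges, their tensor Ising model is
\begin{equation}\label{model}
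\mu_\beta(x)=2^{-N}e^{\beta H_N(x)-F_N(\beta)},\qquad H_N(x)=\sum_{e\in G_N}x_e,\qquad x_e=\prod_{i\in e}x_i,
\end{equation}
where $x\in\{-1,1\}^N$, $\beta>0$, and $F_N$ is the log-partition function. They gave a general criterion for $\sqrt N$-consistency of the MPL estimate, and two sharp results for dense hypergraphs. On the dense hypergraph stochastic block model (HSBM), a threshold separates impossibility of estimation from $\sqrt N$-consistency. On the complete hypergraph, the MPL estimate attains the Cram\'er--Rao bound above the threshold. Both results use the fact that a dense Hamiltonian is close to a function of a few block averages.

In this paper we treat the HSBM with bounded average degree, where there is no such reduction. We assume that $p\ge3$ and that all block intensities are positive. We call $\beta$ \emph{regular} if the limiting specific heat is finite at $\beta$ (Definition \ref{def:regular}), and prove the following.
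\begin{itemize}
\item The regular points form an open set of full measure. At each of them the Fisher information per vertex converges, the model is locally asymptotically normal, and the ML estimate is efficient (Theorem \ref{thm:lan}).
\item At each regular point, a randomized polynomial-time estimate is asymptotically equivalent to the ML estimate and gives valid confidence intervals. The MPL estimate is not equivalent to the ML estimate (Theorem \ref{thm:alg}).
\item If the spins are observed and only the law of the hypergraph is known, there is a sharp threshold for consistent estimation (Theorem \ref{thm:threshold}). After rescaling, it tends to the threshold of \cite{MSB} as the average degree grows.
\end{itemize}

The main difficulty is the ordered phase. For pair interactions it is controlled through the GHS inequality, the Lee--Yang theorem and the FKG inequality for spins. None of these is available for \eqref{model} when $p\ge3$. Moreover, convergence of $F_N/N$ gives no control of $F_N''/N$ at a given temperature. Our main new tool is Lemma \ref{lem:linear}. It says that when the magnetization of a ferromagnet is strongly concentrated, the response of a typical product of spins obeys the Leibniz rule, with an error that is small \emph{relative to the unknown susceptibility}. This closes a cavity recursion for the susceptibility, and finiteness of the limiting specific heat forces the recursion to contract. The recursion also shows that the Fisher information is carried by nearby pairs of edges, which is the reason our estimate is efficient.

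\subsection{Related Work}

The limit law of the ML estimate is known for the Curie--Weiss model \cite{CG}, its tensor version \cite{MSB2}, and dense regular graphs \cite{XM}. The closest statistical work is \cite{MBCB}. It obtains limit experiments and a tractable efficient estimate on inhomogeneous random graphs, for $p=2$, subcritical $\beta$, and average degree at least of order $N^{1/3}$. Deb \cite{deb} proves central limit theorems for the MPL estimate in tensor models with bounded row sums, and \cite{MSW} studies joint MPL estimation for cubic tensors. Neither identifies the Fisher information of a sparse model.

For $p=2$, the Ising model on sparse random graphs was solved in \cite{DM}, and its fluctuations are studied in \cite{GGHP,CKRZZ}. The model with $p=3$ appears in physics as a ferromagnet with glassy dynamics \cite{FMRWZ}. The closest rigorous work for $p\ge3$ is by Barbier, Chan and Macris \cite{BCM}, who use Griffiths' inequalities to prove concentration of overlaps after averaging over an external field. We use such averaging in two auxiliary steps, but our theorems hold at fixed temperature and zero field.

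We also borrow Ginibre's duplicated variables \cite{ginibre}, Lebowitz's idea of combining correlation inequalities with differentiability of the free energy \cite{lebowitz}, and the cavity approach to variance bounds \cite{talagrand}. Our estimate is a Le Cam one-step estimate \cite{vdv} with a Monte Carlo score \cite{GT}. As in \cite{hinton}, the Markov chain is started at the data.

\section{Statements of the Main Results}

\subsection{Local Asymptotic Normality}

\begin{defn}[Sparse HSBM]\label{def:hsbm}
Fix $p\ge3$, $K\ge1$, positive numbers $\lambda_1,\dots,\lambda_K$ with sum one, and a symmetric tensor $\Theta=(\theta_{a_1\dots a_p})$ with strictly positive entries. Partition $[N]$ into blocks $\cB_a$ of sizes $\lambda_aN+O(1)$. Write $\theta_e$ for the entry of $\Theta$ indexed by the blocks of the vertices of $e$. The hypergraph $G_N$ contains each $p$-set $e$ independently, with probability $\rho_e=p!\,\theta_eN^{1-p}$.
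\end{defn}

This is the model throughout the paper. The case $K=1$ is the sparse Erd\H os--R\'enyi hypergraph. The number of edges is asymptotic to $\alpha N$, where
\[
\alpha=\sum_{\bm a\in[K]^p}\theta_{\bm a}\lambda_{\bm a},\qquad \lambda_{\bm a}=\lambda_{a_1}\cdots\lambda_{a_p}.
\]
We write $\PP_\beta$ for the joint law of $G_N$ and a sample $X$ from \eqref{model}. The following preliminary fact fixes notation. Existence of the limit is also discussed in \cite[Appendix B]{BCM}. We include a proof that covers block models in Appendix \ref{app}.

\begin{prop}\label{prop:limit}
There is a convex function $f$ such that $F_N(\beta)/N\to f(\beta)$ in probability for every $\beta\ge0$.
\end{prop}

\begin{defn}\label{def:regular}
Let $f'_+$ be the right derivative of $f$. A point $\beta>0$ is \emph{regular} if
\[
\liminf_{\delta\downarrow0}\frac{f'_+(\beta+\delta)-f'_+(\beta-\delta)}{2\delta}<\infty .
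\]
\end{defn}

Thus only phase transitions with latent heat or infinite specific heat are excluded. The Fisher information of \eqref{model} is $F_N''(\beta)$, and the ML estimate $\ML$ solves $F_N'(b)=H_N(X)$.

\begin{thm}\label{thm:lan}
In the model of Definition \ref{def:hsbm} the following hold.
\begin{enumerate}
\item The regular points form an open subset of $(0,\infty)$ whose complement has measure zero. On this set $f$ is twice continuously differentiable and $f''>0$.
\item If $\beta$ is regular and $\beta_N\to\beta$, then, in probability, $F_N''(\beta_N)/N\to f''(\beta)$ and
\[
F_N\Big(\beta_N+\frac s{\sqrt N}\Big)-F_N(\beta_N)-\frac s{\sqrt N}F_N'(\beta_N)\to\frac{s^2}2f''(\beta)\qquad\text{for every }s\in\mathbb R.
\]
\item If $\beta$ is regular, then under $\PP_\beta$ the statistic $\Delta_N=(H_N(X)-F_N'(\beta))/\sqrt N$ converges in law to $\mathcal N(0,f''(\beta))$, and
\[
\log\frac{d\PP_{\beta+s/\sqrt N}}{d\PP_\beta}=s\Delta_N-\frac{s^2}2f''(\beta)+o_P(1),\qquad
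\sqrt N(\ML-\beta)=\frac{\Delta_N}{f''(\beta)}+o_P(1).
\]
\end{enumerate}
\end{thm}

By the H\'ajek--Le Cam theorem \cite[Chapter 8]{vdv}, $1/f''(\beta)$ is the optimal asymptotic variance, and the ML estimate attains it.

\subsection{An Efficient Estimate in Polynomial Time}\label{sec:estimate}

View each edge as its indicator vector in $\mathbb F_2^N$. For $b>0$ put $\kappa=1-e^{-2b}$. The \emph{random-cluster dynamics} at $b$ is the following continuous-time chain on subsets $\omega\subseteq G_N$. Each edge $e$ is updated at rate one. At an update it is included with probability $\kappa$ if it lies in the span of $\omega\setminus\{e\}$, and with probability $\tanh b$ otherwise. The estimate is computed in three steps.

\begin{enumerate}
\item Call an edge \emph{pendant} if it contains a vertex of degree one. Average $X_e$ over the pendant edges, clip the result to $[1/N,1-1/N]$, and apply $\tanh^{-1}$. Round up to a multiple of $N^{-1/2}$ to obtain $b_0$, and put $b_1=b_0+N^{-1/2}$.
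\item For $b\in\{b_0,b_1\}$, form $\omega(0)$ by keeping each edge with $X_e=1$ independently with probability $\kappa$. Run the dynamics at $b$ up to time $n=\lceil\log N\rceil$, and set
\[
\hat E(b)=\frac2{\kappa n}\sum_{\tau=1}^n|\omega(\tau)|-|G_N|.
\]
\item Set
\[
\hat\cI_N=\frac{\hat E(b_1)-\hat E(b_0)}{\sqrt N},\qquad \hat\beta_N=b_0+\frac{H_N(X)-\hat E(b_0)}{N\hat\cI_N}.
\]
\end{enumerate}
If there is no pendant edge or if $\hat\cI_N\le0$, the output is arbitrary. The procedure makes $O(N\log N)$ updates on average, each by Gaussian elimination. It uses only $G_N$ and $X$.

\begin{thm}\label{thm:alg}
Let $\beta$ be regular. Under $\PP_\beta$ the following hold.
\begin{enumerate}
\item In probability, $\sqrt N(\hat\beta_N-\ML)\to0$ and $\hat\cI_N\to f''(\beta)$. In particular, $(N\hat\cI_N)^{1/2}(\hat\beta_N-\beta)$ converges in law to $\mathcal N(0,1)$.
\item For the MPL estimate, $\sqrt N(\PL-\ML)$ does not converge to zero in probability.
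\end{enumerate}
\end{thm}

So the efficiency of pseudolikelihood on the complete hypergraph does not survive sparsity, but full efficiency is still available in polynomial time. The proof needs no mixing time bound.

\subsection{The Estimation Threshold for an Unobserved Hypergraph}

Suppose now that $X$ is observed and $G_N$ is not, while $\bm\lambda$ and $\Theta$ are known. Let $\bar X=N^{-1}\sum_iX_i$, and define
\[
\beta^*=\sup\{\beta\ge0:f(\beta)=\alpha\log\cosh\beta\}.
\]

\begin{thm}\label{thm:threshold}
We have $\beta^*\in(0,\infty]$, and $\beta^*<\infty$ if $\alpha>1$. Moreover:
\begin{enumerate}
\item Every $\beta\in(0,\beta^*)$ is regular, and there $\tanh^{-1}(H_N(X)/|G_N|)=\ML+o_P(N^{-1/2})$. If $\beta^*<\infty$, then $f'$ has a jump at $\beta^*$.
\item If $\beta<\beta^*$, the total variation distance between the marginal law of $X$ and the uniform law tends to zero. Hence no estimate based on $X$ alone is consistent at two different points below $\beta^*$.
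\item There is an estimate $\check\beta_N$, depending on the data only through $|\bar X|$, that is consistent at every $\beta>\beta^*$ and $\sqrt N$-consistent at every regular $\beta>\beta^*$.
\end{enumerate}
\end{thm}

The rate in (3) is optimal, by Theorem \ref{thm:lan}.

\begin{remark}\label{rem:dense}
Let $\phi(\gamma)$ be the maximum over $\bm u\in[0,1]^K$ of
\[
\gamma\sum_{\bm a}\theta_{\bm a}\lambda_{\bm a}u_{a_1}\cdots u_{a_p}-\frac12\sum_a\lambda_a\big[(1+u_a)\log(1+u_a)+(1-u_a)\log(1-u_a)\big].
\]
The dense threshold of \cite{MSB} is $\beta^*_{\mathrm{HSBM}}=\sup\{\gamma:\phi(\gamma)=0\}$. We show in Section \ref{sec:threshold} that
\begin{equation}\label{dense}
\phi(\beta)\le f(\beta)\le\alpha\log\cosh\beta+\phi(\tanh\beta).
\end{equation}
Replace $\Theta$ by $D\Theta$ and $\beta$ by $\gamma/D$ in \eqref{dense}. It follows that $D\beta^*(D\Theta)\to\beta^*_{\mathrm{HSBM}}(\Theta)$ as $D\to\infty$.
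\end{remark}

\begin{remark}
We do not obtain limit laws at irregular points, and we do not determine whether $\beta^*$ is the only one. No running time is claimed for $\check\beta_N$.
\end{remark}

\subsection{Organization}
Theorems \ref{thm:lan}, \ref{thm:alg} and \ref{thm:threshold} are proved in Sections \ref{sec:lan}, \ref{sec:alg} and \ref{sec:threshold}. Proposition \ref{prop:limit} is proved in Appendix \ref{app}, using only Section \ref{sec:prelim}.

\section{Proof of Theorem \ref{thm:lan}}\label{sec:lan}

Constants $c,C$ may depend on $p,\bm\lambda,\Theta,\beta$ and may change from line to line. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. We write $t$ for the hyperbolic tangent of the inverse temperature under consideration.

\subsection{Preliminaries}\label{sec:prelim}

Let $G$ be a Poisson process on $[N]^p$ with intensity $\nu(e)=\theta_eN^{1-p}$. We call its points edges, and put $x_e=x_{i_1}\cdots x_{i_p}$ for $e=(i_1,\dots,i_p)$. With probability bounded away from zero, no edge has a repeated coordinate and no two edges have the same vertex set. Given this event, each $p$-set is present independently with probability $\rho_e/(1+\rho_e)$. This conditional law is within $O(N^{2-p})$ of the law of $G_N$ in total variation. Hence convergence in probability and tightness pass from $G$ to $G_N$, and we work with $G$ unless stated otherwise.

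We use the Mecke formula, its two-point version, and the Poincar\'e inequality \cite{LP}:
\[
\E\sum_{e\in G}\Xi(e,G)=\sum_e\nu(e)\E\,\Xi(e,G+e),\qquad \Var\Xi(G)\le\sum_e\nu(e)\E\big(\Xi(G+e)-\Xi(G)\big)^2 .
\]
If adding an edge changes $\Xi$ by at most one, then conditioning on $|G|$ and applying the bounded differences inequality gives
\begin{equation}\label{conc}
\PP(|\Xi-\E\Xi|>z)\le Ce^{-cz^2/N},\qquad 0\le z\le N.
\end{equation}

Call a polynomial in $x$ \emph{positive} if its coefficients are nonnegative. Call a measure \emph{ferromagnetic} if it is proportional to the exponential of a positive polynomial, and denote its expectation by $\av\cdot$. The GKS inequalities \cite{KS,ginibre} state that $\av g\ge0$ and $\Cov(g,g')\ge0$ for positive $g,g'$. In particular, $\av g$ is nondecreasing in every coupling.

Put $M=\sum_ix_i$, $\bar x=M/N$, $m_i=\av{x_i}$ and $\bar m=\av{\bar x}$. Let $\bm i=(i_1,\dots,i_k)$ have independent uniform entries in $[N]$, and write $x_{\bm i}=\prod_lx_{i_l}$ and $m_{\bm i}=\prod_lm_{i_l}$. Since $\av{x_{\bm i}}\ge m_{\bm i}$,
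\begin{equation}\label{factor}
\E_{\bm i}|\av{x_{\bm i}}-m_{\bm i}|=\av{\bar x^k}-\bar m^k\le k^2\Var(\bar x).
\end{equation}

For $U\subseteq[N]$, let $G^U$ consist of the edges of $G$ that avoid $U$. Let $\mu_{b,h,U}$ be the measure on $\{-1,1\}^N$ proportional to $e^{bH+hM}$, where $H=\sum_{e\in G^U}x_e$ and $b,h\ge0$. We omit $U$ when it is empty. Adding an edge acts by
\begin{equation}\label{add}
\av g_{G+e}=\frac{\av{g(1+tx_e)}}{1+t\av{x_e}}=\av g+\frac{t\Cov(g,x_e)}{1+t\av{x_e}}.
\end{equation}
Since $\sum_i\Cov(x_i,x_e)=\partial_h\av{x_e}$, for any $S\subseteq[N]$, integer $r\ge1$ and interval $J\subseteq[0,\infty)$,
\begin{equation}\label{smooth}
\text{adding an edge changes }\int_J\sum_{i\in S}m_i^r\,dh\text{ by at most }r.
\end{equation}

Let $\cE_N(b,h)=\E\av H_{b,h}/N$. Appendix \ref{app} shows that $\E F_N/N\to f$. By convexity, if $f$ is differentiable at $b$, then
\begin{equation}\label{energy}
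\sup_{0\le h\le N^{-1/2}}|\cE_N(b,h)-f'(b)|\to0 .
\end{equation}

\subsection{The Main Estimate}

For a vertex or an edge $O$, let $T_k(O)$ be the set of edges that contain a vertex at distance less than $k$ from $O$. The local part of the Fisher information is
\[
A_k(b,h)=\frac1N\sum_{e\in G}\sum_{e'\in T_k(e)}\Cov_{b,h}(x_e,x_{e'}).
\]
We first work in a very small field, which selects one of the two symmetric phases when $p$ is even.

\begin{prop}\label{prop:main}
Let $\beta$ be regular. There is $\cI\in(0,\infty)$ with the following property. Given $\delta_N\to0$, every subsequence has a further subsequence, with fields $0<h_N\le N^{-1}\log^2N$ and numbers $\cI_k\uparrow\cI$, along which the following hold uniformly in $|b-\beta|\le\delta_N$ and $h_N\le h\le N^{-1/2}$.
\begin{enumerate}
\item[(a)] $\E\Var_{b,h,U}(H+M)=O(N)$, uniformly in $|U|\le\sqrt N/2$.
\item[(b)] $\E|A_k(b,h)-\cI_k|\to0$ for each $k\ge1$, and $\E|N^{-1}\Var_{b,h}(H)-\cI|\to0$.
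\item[(c)] The total variation distance between the laws of $((x_e)_{e\in G},|\bar x|)$ under $\mu_{b,h_N}$ and $\mu_{b,0}$ tends to zero in probability.
\end{enumerate}
\end{prop}

Our conclusions are statements of convergence or tightness, so we pass to subsequences without further comment.

\begin{proof}[Proof of Theorem \ref{thm:lan}]
Almost every point is regular, because $f'_+$ is monotone. Let $\beta$ be regular. Let $b_j<b_j'$ be points of differentiability tending to $\beta$, such that $(f'(b_j')-f'(b_j))/(b_j'-b_j)$ has a limit $\ell\in[0,\infty]$. Let $j=j(N)\to\infty$ slowly. By \eqref{energy}, the corresponding difference quotient of $\cE_N(\cdot,h)$ tends to $\ell$, uniformly in $h\le N^{-1/2}$. This quotient is an average of $\E\Var_{b,h}(H)/N$ over $b$, so (b) gives $\ell=\cI$. Thus $f'$ is strictly differentiable at $\beta$, with derivative $\cI$. In particular it is Lipschitz near $\beta$, so all nearby points are regular, and $f''$ is continuous at $\beta$. This proves (1).

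For (2), take $\delta_N=|\beta_N-\beta|+N^{-1/4}$ and put $Z=(H-\av H_{\beta_N,h_N})/\sqrt N$. By (b),
\[
\log\av{e^{sZ}}_{\beta_N,h_N}=\int_0^s(s-z)\frac{\Var_{\beta_N+z/\sqrt N,h_N}(H)}N\,dz\to\frac{s^2\cI}2
\]
in probability. Along a subsequence, this limit and the limit in (c) at $b=\beta_N+s/\sqrt N$ hold almost surely for all rational $s$. Then $Z$ converges in law to $\mathcal N(s\cI,\cI)$ under $\mu_{\beta_N+s/\sqrt N,h_N}$, and hence also under $\mu_{\beta_N+s/\sqrt N,0}$. Therefore
\[
\av{e^{sZ}}_{\beta_N,0}=\frac{\av{e^{sZ}\bm1\{|Z|\le1\}}_{\beta_N,0}}{\mu_{\beta_N+s/\sqrt N,0}(|Z|\le1)}\to e^{s^2\cI/2}.
\]
By convexity this extends to all real $s$. The mean and variance of $Z$ under $\mu_{\beta_N,0}$ then tend to $0$ and $\cI$, which proves (2).

The first two claims of (3) follow from (2). By convexity, $(F_N'(\beta+s/\sqrt N)-F_N'(\beta))/\sqrt N\to s\cI$ in probability, locally uniformly in $s$. This gives the expansion of $\ML$.
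\end{proof}

We record one more consequence. The average of $|T_k(e)|$ over $e\in G$ is tight, so (c) implies $A_k(\beta_N,0)-A_k(\beta_N,h_N)\to0$ in probability. Hence
\begin{equation}\label{far}
\frac1N\sum_{e\in G}\sum_{e'\notin T_k(e)}\Cov_{\beta_N,0}(x_e,x_{e'})\to\cI-\cI_k\quad\text{in probability},
\end{equation}
and the right side tends to zero as $k\to\infty$. The rest of this section proves Proposition \ref{prop:main}.

\subsection{Concentration of the Magnetization}

Let $q_N(b)=\E\av{\bar x^p}_{b,0}$. This is nonnegative and nondecreasing in $b$.

\begin{lem}\label{lem:sandwich}
For each $\beta>0$ there is $C$ such that the following holds. For every $0<\delta<\min(\beta,1)$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,
\[
\mu_{\beta,0}\big(\bar x^p\notin[q_N(\beta-\delta)-C\delta,\ q_N(\beta+\delta)+C\delta]\big)\le e^{-cN}.
\]
Moreover, $q_N(\beta+\delta)-q_N(\beta-\delta)\le C(\delta+\cE_N(\beta+\delta,0)-\cE_N(\beta-\delta,0))$.
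\end{lem}

\begin{proof}
Let $\Omega$ be a nonempty deterministic set of configurations, and let $\av\cdot_\Omega$ be the expectation under $\mu_{b,0}(\cdot\mid\Omega)$. The function $\psi_b(z)=(z-t)/(1-tz)$ is increasing in $z$, and Lipschitz on $(z,b)\in[-1,1]\times[0,\beta+1]$. Formula \eqref{add} also holds for $\av\cdot_\Omega$, and gives $\psi_b(\av{x_e}_{\Omega,G+e})=\av{x_e}_{\Omega,G}$. By the Mecke formula,
\begin{equation}\label{mecke}
\E\av{\bar x^p}_\Omega=\frac1N\E\sum_{e\in G}\theta_e^{-1}\psi_b(\av{x_e}_\Omega).
\end{equation}
Taking $\Omega=\{-1,1\}^N$ and using monotonicity of $\av{x_e}$ in $b$ proves the last claim.

Now let $b=\beta$ and $\Xi=-\log\mu_{\beta,0}(\Omega)$. Let $Y$ be the sum of $x_e$ over any subset of $G$. By Jensen's inequality and GKS,
\[
\pm\delta\av Y_\Omega\le\Xi+\log\av{e^{\pm\delta Y}}_{\beta,0}\le\Xi\pm\delta\av Y_{\beta\pm\delta,0}.
\]
The upper signs give $\sum_{e\in G}(\av{x_e}_\Omega-\av{x_e}_{\beta+\delta,0})_+\le\Xi/\delta$. So \eqref{mecke} yields
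\[
\E\av{\bar x^p}_\Omega\le q_N(\beta+\delta)+C_0\delta+\frac{C_0\E\Xi}{\delta N}.
\]
If $\Omega=\{\bar x^p>q_N(\beta+\delta)+2C_0\delta\}$ is nonempty, this forces $\E\Xi\ge\delta^2N$. Adding an edge changes $\Xi$ by at most $2\beta$. By \eqref{conc}, $\Xi\ge\delta^2N/2$ except with exponentially small probability. The lower signs give the lower tail in the same way.
\end{proof}

Suppose that $f$ is differentiable at $\beta$, as it is at every regular point, and that $N^{-1/4}\le\delta_N\to0$. Put $m_N^*=q_N(\beta)^{1/p}$. Let $y=\bar x$ if $p$ is odd and $y=|\bar x|$ if $p$ is even. By Lemma \ref{lem:sandwich} and \eqref{energy}, for each $\eps>0$ the quantity $\mu_{\beta,0}(|y-m_N^*|>\eps)$ is exponentially small, except with exponentially small probability. We can therefore choose $1/\log N\le\eps_N\to0$ so slowly that, outside an event of negligible probability,
\[
\mu_{\beta,0}(|y-m^*_N|>\eps_N)\le e^{-2\sqrt{\delta_N}N}.
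\]
Outside another such event, $|G|\le2\alpha N$ and all degrees are at most $\log^2N$. If $|b-\beta|\le\delta_N$, $0\le h\le2\delta_N$ and $|U|\le\sqrt N$, the exponents defining $\mu_{b,h,U}$ and $\mu_{\beta,0}$ then differ by $O(\delta_NN)$. So
\begin{equation}\label{robust}
\mu_{b,h,U}(|y-m_N^*|>\eps_N)\le e^{-\sqrt{\delta_N}N}.
\end{equation}
Set
\[
h_N=\frac{\log N}{N\sqrt{\eps_N}},
\]
and call such a triple $(b,h,U)$, or its measure, \emph{admissible} if in addition $h\ge h_N$.

\begin{lem}\label{lem:pure}
Outside an event of negligible probability, the following hold uniformly over admissible measures, with deterministic error bounds.
\begin{enumerate}
\item[(a)] $\mu_{b,h,U}(|\bar x-m_N^*|>3\eps_N^{1/4})$ is negligible.
\item[(b)] The marginals of any two admissible measures satisfy $N^{-1}\sum_i|m_i-m_i'|=o(1)$.
\item[(c)] Along a subsequence, the empirical law of $(m_i)_{i\in\cB_a}$ converges weakly to a deterministic law $\pi_a$ on $[0,1]$, for each $a$.
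\end{enumerate}
\end{lem}

\begin{proof}
For odd $p$, (a) follows from \eqref{robust}. For even $p$, flipping all spins shows that $\mu_{b,h,U}(\bar x\le-\eps_N^{1/4})\le\exp(-2Nh_N\eps_N^{1/4})$, which is negligible. Together with \eqref{robust} this gives (a).

By (a), $\bar m=m_N^*+o(1)$ for every admissible measure. By GKS, each $m_i$ is largest at the triple $(\beta+\delta_N,2\delta_N,\emptyset)$. These two facts give (b).

For (c), fix $r\ge1$. Average $N^{-1}\sum_{i\in\cB_a}m_i^r$ over $h\in[N^{-1/4},2N^{-1/4}]$, with $b=\beta$ and $U=\emptyset$. By \eqref{smooth} and \eqref{conc}, this average is within $N^{-1/8}$ of its mean, except with negligible probability. Choose a subsequence along which the means converge for all $a$ and $r$. Now apply (b), and let the number of moments grow slowly.
\end{proof}

\subsection{A Leibniz Rule for Responses}

For an admissible measure, put
\[
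Y=H+M,\qquad V=\Var(Y)/N,\qquad r_{\bm i}=\Cov(x_{\bm i},Y).
\]
By GKS, $\Var(M)/N\le V$ and $N^{-1}\sum_ir_i\le V$. At this stage $V$ is not known to be bounded.

\begin{lem}\label{lem:linear}
There is $\zeta_N\to0$ such that, outside the exceptional event of Lemma \ref{lem:pure}, every admissible measure satisfies the following. For all $k\ge1$, with $\bm i$ uniform in $[N]^k$,
\begin{align}
\max_{j\in[N]}\E_{\bm i}|\av{x_jx_{\bm i}}-m_jm_{\bm i}|&\le k\zeta_N,\label{lin1}\\
\E_{\bm i}\Big|r_{\bm i}-\sum_{l=1}^kr_{i_l}m_{\bm i\setminus l}\Big|&\le k^2\zeta_N(1+V).\label{lin2}
\end{align}
Here $\bm i\setminus l$ is $\bm i$ with its $l$th entry removed.
\end{lem}

\begin{proof}
Let $x,x'$ be independent samples. Put $\sigma_i=(x_i+x_i')/2$, $d_i=(x_i-x_i')/2$ and $\tau_i=x_ix_i'$. Given $\tau$, the law of $x$ is ferromagnetic, since the coupling of each monomial $x_A$ is multiplied by $1+\tau_A$. Also, $\sigma_i$, $d_i$ and $Y(x)-Y(x')$ are positive polynomials in $x$ for fixed $\tau$. Hence every product of these variables has nonnegative expectation.

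\emph{Step 1: linear statistics.} For $z\in\{-1,1\}^N$ and an integer $q\ge1$, Jensen's inequality and this positivity give
\[
\Big\langle\Big(\sum_iz_i(x_i-m_i)\Big)^{2q}\Big\rangle\le\Big\langle\Big(2\sum_iz_id_i\Big)^{2q}\Big\rangle\le N^{2q}\av{(\bar x-\bar x')^{2q}}.
\]
Take $q=\lceil2\log N\rceil$, and apply Markov's inequality and Lemma \ref{lem:pure}(a). If $\zeta=\zeta(N)\to0$ slowly enough, then for each $z$ the event $|N^{-1}\sum_iz_i(x_i-m_i)|>\zeta$ has probability at most $N^{-3}$. Given a function $g(x,x')$ with $|g|\le N^2$, choose $z_i$ to be the sign of $\av{g(\sigma_i-m_i)}$. This gives
\[
\frac1N\sum_i|\av{g(\sigma_i-m_i)}|\le\zeta(1+\av{|g|}).
\]
Replacing the factors of $\sigma_{\bm i}$ by their means one at a time, we obtain
\begin{equation}\label{tilt}
\E_{\bm i}|\av{g(\sigma_{\bm i}-m_{\bm i})}|\le k\zeta(1+\av{|g|}).
\end{equation}
The same holds with $x$ in place of $\sigma$. The choice $g=x_j$ proves \eqref{lin1}.

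\emph{Step 2: a one-sided bound.} Let $R_{\bm i}$ be the quantity inside the absolute value in \eqref{lin2}, and write $Y'=Y(x')$. Since $x=\sigma+d$ and $x'=\sigma-d$,
\[
r_{\bm i}=\tfrac12\av{(x_{\bm i}-x'_{\bm i})(Y-Y')}=\sum_{S\subseteq[k],\ |S|\text{ odd}}\Big\langle(Y-Y')\prod_{l\in S}d_{i_l}\prod_{l\notin S}\sigma_{i_l}\Big\rangle .
\]
Every term is nonnegative. Let $g_j=\av{d_j(Y-Y')\mid\tau}$. Then $0\le g_j\le N^2$ and $\av{g_j}=r_j$. Keep only the terms with $|S|=1$, and apply GKS conditionally on $\tau$. This gives
\[
r_{\bm i}\ge\sum_l\av{g_{i_l}\sigma_{\bm i\setminus l}}.
\]
By \eqref{tilt}, $\E_{\bm i}(R_{\bm i})_-\le k^2\zeta(1+V)$.

\emph{Step 3: the mean.} We have $\E_{\bm i}R_{\bm i}=\Cov(\bar x^k-k\bar m^{k-1}\bar x,Y)$. By Taylor's theorem and Lemma \ref{lem:pure}(a), this is at most
\[
k^2\av{(\bar x-\bar m)^4}^{1/2}\sqrt{NV}\le k^2\big(o(1)\sqrt{V/N}+N^{-1}\big)\sqrt{NV}=o(1)\,k^2(1+V).
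\]
Since $|R|=R+2R_-$, Steps 2 and 3 prove \eqref{lin2}.
\end{proof}

\subsection{The Cavity Recursion}\label{sec:cavity}

The local limit of $G$ is the following branching process. A vertex of type $a$ has a Poisson number of child edges with types $(a_2,\dots,a_p)$, with mean $p\,\theta_{aa_2\dots a_p}\lambda_{a_2}\cdots\lambda_{a_p}$. Give values $u_j\in[0,1]$ to the vertices at depth $k$, and propagate them upwards by
\begin{equation}\label{bp}
u_v=\tanh\Big(\sum_{e\text{ child of }v}\tanh^{-1}\Big(\tanh\beta\prod_{w\in e\setminus v}u_w\Big)\Big).
\end{equation}
Let $\Phi_k(\bm u)$ be the value at the root. It is the mean root spin when each boundary spin carries the weight $1+u_jx_j$.

As a function of $u_j$ alone, $\Phi_k=(A+Bu_j)/(1+Du_j)$. Here $D$ is the mean of $x_j$ at $u_j=0$, and $B-AD$ is its covariance with the root spin. Both lie in $[0,1]$. Writing $\partial_j^*\Phi_k=\sup_{u_j}\partial_j\Phi_k$, we get
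\begin{equation}\label{distort}
0\le\tfrac14\partial_j^*\Phi_k\le\partial_j\Phi_k\le\partial_j^*\Phi_k\le1.
\end{equation}
Let $\E^a$ denote expectation over the tree with root type $a$ and over independent boundary values, with law $\pi_{a'}$ at vertices of type $a'$. Define
\[
\Lambda_k=\sum_a\E^a\sum_j\partial_j^*\Phi_k,\qquad
\cI_k=\sum_{\bm a}\theta_{\bm a}\lambda_{\bm a}\,\E\,\partial_\beta\frac{t+u_1\cdots u_p}{1+tu_1\cdots u_p}.
\]
In the second formula $u_1,\dots,u_p$ are independent copies of $\Phi_k$ with root types $a_1,\dots,a_p$, and the boundary values are held fixed under $\partial_\beta$.

For fixed $(b,h)$, let $v(U)$ be the expectation of $V$ for $\mu_{b,h,U}$. Let $v^+(U)$ be the maximum of $v(U')$ over $U'\supseteq U$ with $|U'|\le|U|+\log^3N$. For a vertex or an edge $O$ of $G^U$, let $Y_O$ be the sum of those terms of $Y$ that involve no vertex at distance less than $k$ from $O$.

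\begin{lem}\label{lem:cavity}
Fix $k\ge1$. Under $\E^a$, the variable $\Phi_k$ has law $\pi_a$. Uniformly over admissible triples with $|U|\le\sqrt N-\log^3N$, we have $\E|A_k(b,h)-\cI_k|\to0$ and
\begin{equation}\label{recursion}
\frac1N\E\sum_O\Cov_{b,h,U}(x_O,Y_O)\le(C_*\Lambda_k+o(1))(1+v^+(U)).
\end{equation}
The sum is over the vertices and edges of $G^U$, and $C_*$ does not depend on $k$.
\end{lem}

\begin{proof}
Let $O$ be a vertex outside $U$, or an edge inserted by the Mecke formula, and reveal $T=T_k(O)$. Vertices at distance less than $k$ from $O$ are \emph{interior}, and those at distance $k$ form the boundary $\partial T$. Let $U'$ be the union of $U$ and the interior. Primes will refer to $\mu_{b,h,U'}$. We use three facts.

(C1) The typed shape of $T$ converges in total variation to the tree above. For an edge $O$, the limit is $p$ independent trees joined by $O$. The size $|T|$ is dominated by that of a Poisson branching process of depth $k$, so $\sup_N\E C^{|T|}<\infty$ for every $C$. Thus $\PP(|T|>\log^2N)$ is negligible, and any event of probability $o(1)$ contributes $o(1)$ to $\E C^{|T|}$.

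(C2) Given $T$, the process $G^{U'}$ has its unconditional law. By exchangeability, we may take $\partial T$ to consist of uniformly chosen distinct vertices of the appropriate blocks outside $U'$, independent of $G^{U'}$. If $|T|\le\log^2N$, this law has density at most $1+o(1)$ relative to independent uniform choices in the blocks. That law in turn has density at most $C^{|T|}$ relative to independent uniform choices in $[N]$.

(C3) For a monomial $g$ in the spins of $O$ and $T$,
\[
\av g=\frac{\av{g\prod_{e\in T}(1+tx_e)}'}{\av{\prod_{e\in T}(1+tx_e)}'}=\Psi(\bm c),\qquad c_B=\av{x_B}'\quad(B\subseteq\partial T).
\]
Indeed, the interior spins are independent with mean $\tanh h$ under the primed measure. The function $\Psi$ is a ratio of affine functions with nonnegative coefficients, and its denominator is at least one when all $c_B\in[0,1]$. Its derivatives of order at most two in $(\bm c,b,h)$ are bounded by $C^{1+|T|}$. Write $\Phi(\bm u)$ for its value at $c_B=\prod_{j\in B}u_j$. For a tree $T$, a vertex $O$, $g=x_O$ and $(b,h)=(\beta,0)$, this is $\Phi_k(\bm u)$.

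All the covariances in the lemma are bounded by a polynomial in $N+|G|$. We may therefore assume that $|T|\le\log^2N$ and that $G^{U'}$ satisfies Lemmas \ref{lem:pure} and \ref{lem:linear}.

By \eqref{lin1} and (C1)--(C3), $\av g-\Phi(\bm m')\to0$ in probability. By Lemma \ref{lem:pure}(c), the boundary marginals $m_j'$ converge to independent variables with laws $\pi_a$. Take $g=x_O$ for a uniform vertex $O\in\cB_a$. Its marginal also has limit law $\pi_a$, which proves the first claim.

Next take $U=\emptyset$, $O=e$, and $g=x_e,\ x_{e'},\ x_ex_{e'}$ for $e'\in T$. This gives $\E A_k\to\cI_k$. With two inserted edges, the neighborhoods are disjoint with high probability, and a product boundary law makes them independent. So $\E A_k^2\to\cI_k^2$, which proves the second claim.

For \eqref{recursion}, take $g=x_O$. Tilting by $Y_O$ changes only $\bm c$, so
\[
\Cov(x_O,Y_O)=\sum_B\partial_B\Psi(\bm c)\,r'_B .
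\]
By the chain rule, this differs from $\sum_j\partial_j\Phi(\bm m')r_j'$ by at most
\[
C^{1+|T|}\sum_B\Big(\Big|r_B'-\sum_{j\in B}r_j'm'_{B\setminus j}\Big|+|c_B-m_B'|\sum_{j\in\partial T}r_j'\Big).
\]
By (C2) and Lemma \ref{lem:linear}, the average of this error over the boundary is at most $C^{1+|T|}\zeta_N(1+V')$. Here we used that \eqref{lin1} is uniform in $j$.

In the main term, bound $\partial_j\Phi$ by its supremum over $u_j$, which does not depend on the location of the $j$th boundary vertex. Under independent uniform choices in the blocks, averaging over that location turns $r_j'$ into at most $CV'$. Now average over the other locations and over $T$, using Lemma \ref{lem:pure}(c) and (C1). The total coefficient is at most $\Lambda_k+o(1)$ if $O$ is a vertex. It is at most $p\Lambda_k+o(1)$ if $O$ is an edge, because $z\mapsto(t+z)/(1+tz)$ is $1$-Lipschitz on $[0,1]$. Summing over $O$ proves \eqref{recursion}.
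\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

By regularity, there are $\gamma_j\downarrow0$ such that $f$ is differentiable at $\beta\pm\gamma_j$ and $(f'(\beta+\gamma_j)-f'(\beta-\gamma_j))/(2\gamma_j)$ has a finite limit $\cI$. By \eqref{energy}, if $\gamma=\gamma_{j(N)}$ and $j(N)\to\infty$ slowly, then
\begin{equation}\label{average}
\frac1{2\gamma}\int_{\beta-\gamma}^{\beta+\gamma}\frac{\E\Var_{b,h}(H)}N\,db\to\cI,\qquad\text{uniformly in }0\le h\le N^{-1/2}.
\end{equation}
Enlarge $\delta_N$ so that $\delta_N\ge\max(\gamma,N^{-1/4})$, and define $h_N$ and $\pi_a$ as above. By GKS, $A_k$ increases with $k$ and is at most $\Var(H)/N$. So Lemma \ref{lem:cavity} and \eqref{average} give $0<\cI_1\le\cI_2\le\dots\le\cI$.

\emph{Step 1: the recursion contracts.} We claim that
\begin{equation}\label{summable}
\sum_k\Lambda_k<\infty .
\end{equation}
Suppose first that every $\pi_a$ is the point mass at zero. Since $p\ge3$, each boundary vertex shares its edge with another boundary vertex, whose value is zero. So $\Lambda_k=0$ for $k\ge1$.

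Otherwise, the first claim of Lemma \ref{lem:cavity} and the positivity of $\Theta$ show that every $\pi_a$ has positive mean, and that $\min_a\E^a\partial_\beta\Phi_1>0$. By the chain rule,
\[
\partial_\beta\Phi_k=\sum_{l<k}\ \sum_{v\text{ at depth }l}\partial_v\Phi_l\cdot s_v,
\]
where $s_v\ge0$ is the $\beta$-derivative of \eqref{bp} at $v$ with the values of its children fixed. By \eqref{distort}, $\partial_v\Phi_l\ge\frac14\partial_v^*\Phi_l$, and the latter does not depend on the subtree of $v$. Given their types, the values at depth $l$ are independent with laws $\pi_a$. Hence $\sum_a\E^a\partial_\beta\Phi_k\ge c\sum_{l<k}\Lambda_l$. Finally,
\[
\partial_\beta\frac{t+u_1\cdots u_p}{1+tu_1\cdots u_p}\ge\frac{1-t^2}4\,u_2\cdots u_p\,\partial_\beta u_1 .
\]
Thus $\cI\ge\cI_k\ge c\sum_{l<k}\Lambda_l$ with $c$ independent of $k$, which proves \eqref{summable}.

\emph{Step 2: proof of} (a). Fix $k$ with $C_*\Lambda_k<1/4$. We have $NV=\sum_O\Cov(x_O,Y)$, and $Y-Y_O$ has at most $C(1+|T_k(O)|)$ terms. So \eqref{recursion} gives
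\[
v(U)\le C+\tfrac12v^+(U)
\]
for large $N$. Iterate this $\lceil\log^2N\rceil$ times, and finish with the trivial bound $v\le CN$.

\emph{Step 3: proof of} (b). By GKS, \eqref{recursion} and (a), for every $k$,
\[
\E|N^{-1}\Var_{b,h}(H)-A_k(b,h)|\le C\Lambda_k+o(1),
\]
with $C$ independent of $k$. Hence $\Var_{b,h}(H)/N\to\lim_k\cI_k$ in $L^1$, uniformly. By \eqref{average}, this limit is $\cI$.

\emph{Step 4: proof of} (c). Put $L=Nh_N$. If $p$ is even, identify $x$ with $-x$. The density of $\mu_{b,h_N}$ relative to $\mu_{b,0}$ is then proportional to $e^{Ly}$ for odd $p$, and to $\cosh(Ly)$ for even $p$. Its logarithm is $L$-Lipschitz in $y$. By \eqref{robust}, the density is at least $\frac12e^{-2L\eps_N}=N^{-o(1)}$ on the set $\{|y-m_N^*|\le\eps_N\}$, and this set has $\mu_{b,0}$-measure $1-o(1)$.

By Chebyshev's inequality, $\mu_{b,h_N}(|y-\bar m|>N^{-1/4})\le VN^{-1/2}$, where $\bar m$ and $V$ refer to $\mu_{b,h_N}$. So the same set has $\mu_{b,0}$-measure at most $VN^{-1/2+o(1)}+o(1)$. By (a), both bounds tend to zero in probability. On the complement of this set, the density is constant up to a factor $\exp(2LN^{-1/4})\to1$. This proves (c). \qed

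\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

The main step is to show that the dynamics forgets the fluctuation of the number of open edges.

\begin{lem}\label{lem:dynamics}
Let $\beta$ be regular and let $b=b_N\to\beta$ be deterministic. Then $\hat E(b)=F_N'(b)+o_P(\sqrt N)$ under $\PP_b$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
A second moment calculation shows that, with high probability, at least $cN$ components of $G_N$ consist of two edges sharing one vertex. In particular there are at least $cN$ pendant edges. In each pendant edge $e$, replace the spin of one vertex of degree one by $x_e$. This change of variables shows that the pendant variables $X_e$ are independent with mean $\tanh\beta$. Hence $b_0=\beta+O_P(N^{-1/2})$.

With probability as close to one as we wish, $b_0$ and $b_1$ therefore lie among boundedly many deterministic grid points $b=\beta+O(N^{-1/2})$. For each of these, $\PP_b$ and $\PP_\beta$ are mutually contiguous by Theorem \ref{thm:lan}. So Lemma \ref{lem:dynamics} also holds under $\PP_\beta$, and
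\[
\hat E(b_j)=F_N'(\beta)+Nf''(\beta)(b_j-\beta)+o_P(\sqrt N),\qquad j=0,1.
\]
This gives $\hat\cI_N\to f''(\beta)$ and $\sqrt N(\hat\beta_N-\beta)=\Delta_N/f''(\beta)+o_P(1)$, which proves (1).

For (2), let $D_i=\sum_{e\ni i}X_e$. The derivative of the log-pseudolikelihood is $S(b)=\sum_iD_i(1-\tanh(bD_i))$. Put $Q=-S'(\beta)$. Both $Q$ and $\sup_b|S''(b)|$ are $O_P(N)$, because the degrees have bounded moments. Suppose that $\sqrt N(\PL-\ML)\to0$ in probability. Expanding $S(\PL)=0$ gives
\[
S(\beta)=\frac Q{Nf''(\beta)}\big(H_N(X)-F_N'(\beta)\big)+o_P(\sqrt N).
\]
Condition on $G_N$ and on the spins outside the two-edge components above. Then $Q$ is within $O_P(\sqrt N)$ of its conditional mean $\bar Q$. So, with $\gamma=\bar Q/(Nf''(\beta))$, the variable $S(\beta)-\gamma H_N(X)$ is within $o_P(\sqrt N)$ of a conditionally deterministic number. But up to a constant it is a sum of at least $cN$ independent copies of
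\[
(p-\gamma)(X_e+X_{e'})-\tanh(2\beta)X_eX_{e'} .
\]
The variance of this variable is at least $\tanh^2(2\beta)(1-\tanh^2\beta)^2$, and $\gamma$ is tight. This contradicts the central limit theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dynamics}}

Condition on the hypergraph. The identity $e^{bx_e}=e^{-b}(1+(e^{2b}-1)\bm1\{x_e=1\})$ shows that $\omega(0)$ has law proportional to
\[
(e^{2b}-1)^{|\omega|}\,2^{-\operatorname{rank}\omega},
\]
where the rank is over $\mathbb F_2$. This is the Edwards--Sokal coupling for a binary matroid \cite{ES,sokal}. The chain of Section \ref{sec:estimate} is the heat-bath dynamics of this law, so it is stationary and reversible. Writing $\omega_e=\bm1\{e\in\omega\}$, we have
\[
\E|\omega|=\frac\kappa2(|G_N|+F_N'(b)),\qquad \Cov(\omega_e,\omega_{e'})=\frac{\kappa^2}4\Cov(x_e,x_{e'})\quad(e\ne e').
\]
Thus $\hat E(b)$ is unbiased for $F_N'(b)$, and $\Var|\omega|=O_P(N)$ by Theorem \ref{thm:lan}.

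Let $P_\tau$ be the semigroup of the chain. The function $\tau\mapsto\Cov(|\omega|,P_\tau|\omega|)$ is nonnegative and nonincreasing. It therefore suffices to show that it is $o_P(N)$ at $\tau=\sqrt n$.

Rank is submodular, so the FKG inequality \cite{FKG} holds: increasing functions of $\omega$ are nonnegatively correlated. Since $\kappa>\tanh b$, the update rule is monotone, so $P_\tau$ preserves increasing functions. The Dirichlet form $\mathcal D(g,g')=\sum_e\E\Cov(g,g'\mid\omega\setminus\{e\})$ is nonnegative when $g$ and $g'$ are increasing. Differentiating in $\tau$ then gives
\begin{equation}\label{static}
\Cov(\omega_e,P_\tau\omega_{e'})\le\Cov(\omega_e,\omega_{e'}).
\end{equation}
Put $\chi_l(e)=\sum_{e'\notin T_l(e)}\Cov(\omega_e,\omega_{e'})$. By \eqref{far}, $N^{-1}\sum_e\chi_l(e)$ tends to zero in probability as $N\to\infty$ and then $l\to\infty$.

We need a second bound for nearby pairs. Let $g=P_\tau\omega_{e'}$, and let $\bar g$ be its conditional expectation given the edges outside $T_l(e)$. Since $0\le\bar g\le1$, the function $\sum_{e''\notin T_l(e)}\omega_{e''}-\bar g$ is increasing. As in \cite{newman}, FKG gives $\Cov(\omega_e,\bar g)\le\chi_l(e)$.

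The conditional law inside $T_l(e)$ is within a factor $C^{|T_l(e)|}$ of the uniform law. By comparison with the Poincar\'e inequality for the uniform law,
\[
\E(g-\bar g)^2\le C^{|T_l(e)|}\mathcal D(g,g)\le C^{|T_l(e)|}/\tau,
\]
where the last step is the spectral theorem. Hence
\[
\Cov(\omega_e,P_\tau\omega_{e'})\le\min\big\{1,\ \chi_l(e)+C^{|T_l(e)|}\tau^{-1/2}\big\}.
\]
Use this for $e'\in T_k(e)$, and \eqref{static} for all other $e'$. By the Cauchy--Schwarz inequality,
\[
\Cov(|\omega|,P_\tau|\omega|)\le\sum_e\chi_k(e)+\Big(\sum_e|T_k(e)|^2\Big)^{1/2}\Big(\sum_e\chi_l(e)+\tau^{-1/2}\sum_eC^{|T_l(e)|}\Big)^{1/2}.
\]
By (C1), the two sums involving neighborhood sizes are $O_P(N)$ for fixed $k$ and $l$. Divide by $N$, and let $N\to\infty$, then $l\to\infty$, then $k\to\infty$. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{sec:threshold}

\subsection{The Phase Transition}

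An \emph{even cover} is a set of edges that covers each vertex an even number of times. Expanding $e^{\beta x_e}=(1+tx_e)\cosh\beta$ gives
\[
F_N(\beta)=|G_N|\log\cosh\beta+\log W(t),\qquad W(t)=2^{-N}\sum_x\prod_{e\in G_N}(1+tx_e)=\sum_{S\text{ even cover}}t^{|S|}.
\]
So $\tilde f(\beta)=f(\beta)-\alpha\log\cosh\beta$ is nonnegative and nondecreasing.

In the Poisson model, $\E W(t)=2^{-N}\sum_x\exp(t\sum_e\nu(e)x_e)$. Jensen's inequality and Stirling's formula give the upper bound in \eqref{dense}. The lower bound follows by testing the Gibbs variational principle with product measures that are constant on blocks. Taking $\bm u=(1,\dots,1)$ gives $\tilde f(\beta)\ge\alpha\log(1+t)-\log2$. Hence $\beta^*<\infty$ if $\alpha>1$.

The vertex occurrences of an even cover can be paired. So the expected number of even covers of $G_N$ with $s$ edges is at most
\[
\frac{(CN^{1-p})^s}{s!}(psN)^{ps/2}\le\big(C(s/N)^{p/2-1}\big)^s .
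\]
Since $p\ge3$, there is $c_0>0$ such that, with high probability, every nonempty even cover has at least $c_0N$ edges. Then, for $0<t_1<t_2\le1$,
\begin{equation}\label{gap}
W(t_1)-1\le(t_1/t_2)^{c_0N}W(t_2).
\end{equation}
Since $W(1)\le2^{|G_N|}$, this shows that $\beta^*>0$.

For $\beta<\beta^*$ we have $f''(\beta)=\alpha(1-t^2)$, and \eqref{gap} makes $W(t)-1$ exponentially small. Hence $F_N'(\beta)=|G_N|t+o_P(1)$. The delta method and Theorem \ref{thm:lan} give the first claim of (1).

For $\beta^*<\beta_1<\beta_2$, \eqref{gap} gives $\tilde f(\beta_2)-\tilde f(\beta_1)\ge c_0\log(\tanh\beta_2/\tanh\beta_1)$. So
\begin{equation}\label{jump}
\tilde f'_+(\beta)\ge c_0(1-t^2)/t\qquad\text{for }\beta>\beta^*,
\end{equation}
which proves the jump.

By GKS, $\av{x_e}\ge t$ for $e\in G$. Also $z-t\le\psi_b(z)\le(z-t)/(1-t)$ on $[t,1]$. So \eqref{mecke} and \eqref{energy} show that, at points of differentiability,
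\begin{equation}\label{order}
c\tilde f'(b)-o(1)\le q_N(b)\le C\tilde f'(b)+o(1).
\end{equation}

\subsection{Below the Threshold}

Let $\beta<\beta^*$, and put
\[
\xi(x)=\max\Big\{N^{-1/2},\ \max_a\Big|\frac1N\sum_{i\in\cB_a}x_i\Big|\Big\}.
\]
By \eqref{order} and Lemma \ref{lem:sandwich}, $\av{\bar x^2}\to0$ in probability. By GKS, $\av{(\sum_{i\in\cB_a}x_i)^2}\le\av{M^2}$. Hence $\xi(X)\to0$ in probability.

Now work with $G_N$. Since $W\ge1$,
\[
\PP_\beta(X=x)\le2^{-N}\prod_e(1+t\rho_ex_e)\le2^{-N}\exp\Big(t\sum_e\rho_ex_e\Big)\le2^{-N}e^{CN\xi(x)^3}.
\]
For the last step, remove the requirement of distinct indices by inclusion--exclusion. An index that is not identified with another contributes a factor at most $N\xi$. A group of two or more identified indices contributes at most $N\le(N\xi)^2$. So $|\sum_e\rho_ex_e|\le CN\xi^p$.

The total variation distance from the uniform law is therefore at most
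\[
\PP_\beta(\xi(X)>\eps)+2^{-N}\sum_x\big(e^{CN\xi(x)^3}-1\big)\bm1\{\xi(x)\le\eps\}.
\]
Under the uniform law, $\sqrt N\xi$ has uniformly sub-Gaussian tails and $N\xi^3\to0$ in probability. For small fixed $\eps$, the second term tends to zero by uniform integrability. This proves (2).

\subsection{Consistency Above the Threshold}

In the Poisson model let $\mathsf m_N(b)=\E\av{\bar x}_{b,N^{-1/2}}$, which is nondecreasing in $b$. Define
\[
\check\beta_N=\inf\{b\ge0:\mathsf m_N(b)\ge|\bar X|\}.
\]
At points of differentiability, Lemma \ref{lem:pure}(a) gives $\mathsf m_N(b)=q_N(b)^{1/p}+o(1)$. By \eqref{jump}, \eqref{order} and monotonicity, $\liminf_N\mathsf m_N(b)>0$ for every $b>\beta^*$.

Write $e=(i_1,\dots,i_p)$. By GKS, the Mecke formula and \eqref{add},
\[
\mathsf m_N'(b)\ge\frac1N\sum_e\nu(e)\E\Cov_{G+e}(x_{i_1},x_e)\ge\frac{1-t^2}{4N}\sum_e\nu(e)\E\Cov_G(x_{i_1},x_e).
\]
If $i_1$ is isolated in $G$ and differs from $i_2,\dots,i_p$, the last covariance is at least $\frac12m_{i_2}\cdots m_{i_p}$. With high probability there are at least $cN$ isolated vertices. So $\mathsf m_N'\ge c\,\mathsf m_N^{p-1}-o(1)$, locally uniformly, and
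\begin{equation}\label{slope}
\liminf_N\inf_{b\in J}\mathsf m_N'(b)>0\qquad\text{for every compact }J\subset(\beta^*,\infty).
\end{equation}

Let $\beta>\beta^*$, and take a small $\delta$ such that $f$ is differentiable at $\beta\pm\delta$. By Lemma \ref{lem:sandwich}, with high probability,
\[
\mathsf m_N(\beta-\delta)-C\delta^{1/p}\le|\bar X|\le\mathsf m_N(\beta+\delta)+C\delta^{1/p}.
\]
By \eqref{slope}, $|\check\beta_N-\beta|\le C\delta^{1/p}$ with high probability. This proves consistency.

\subsection{The Rate at Regular Points}

Let $\beta>\beta^*$ be regular. By \eqref{slope}, it suffices to prove
\begin{equation}\label{rate}
|\bar X|=\mathsf m_N(\beta)+O_P(N^{-1/2}).
\end{equation}
Take $b=\beta$, and let the superscripts $-$ and $+$ refer to the fields $h_N$ and $N^{-1/2}$. By Proposition \ref{prop:main}(a) and (c),
\[
|\bar X|=\bar m^-+O_P(N^{-1/2}),\qquad \E(\bar m^+-\bar m^-)=O(N^{-1/2}).
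\]
Let $\Gamma\in[\bar m^-,\bar m^+]$ be the average of $\bar m$ over $h\in[h_N,N^{-1/2}]$. Then \eqref{rate} follows once we show that $\Var\Gamma=O(1/N)$.

The variable $N(N^{-1/2}-h_N)\Gamma$ is a difference of two log-partition functions. Adding $e$ changes it by at most $\av{x_e}^+-\av{x_e}^-$. Let
\[
w(U)=\frac1N\E\sum_i(m_i^+-m_i^-)^2,
\]
with the marginals computed on $G^U$. The error in \eqref{factor} lies in $[0,1]$, so by Proposition \ref{prop:main}(a) its mean square is $O(1/N)$. The Poincar\'e inequality therefore gives $\Var\Gamma\le C(w(\emptyset)+1/N)$. It remains to show that $w(\emptyset)=O(1/N)$.

Use the construction in the proof of Lemma \ref{lem:cavity}, with $O$ a vertex and $g=x_O$. Let $D_j$ be the difference of the two primed marginals at $j\in\partial T$. Replace $\Psi$ by $\Phi$, and replace the field on the interior by zero. By (C3), \eqref{factor} and Proposition \ref{prop:main}(a), the resulting error has mean square at most $C_k/N$. Now change the boundary values from their $-$ values to their $+$ values, one at a time. Up to that error,
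\[
0\le m_O^+-m_O^-\le\sum_j\partial_j^*\Phi(\bm u^{(j)})D_j,
\]
where each coordinate of $\bm u^{(j)}$ is one of the two primed marginals.

Square this bound. In the term indexed by $(j,l)$, replace both derivatives by their suprema over $(u_j,u_l)$. Averaging over the locations of $j$ and $l$ turns $D_jD_l$ into at most $CN^{-1}\sum_iD_i^2$. By Lemma \ref{lem:pure}(b) and (c), the two values at each other boundary vertex converge to a single value with law $\pi_a$. Defining $w^+$ in the same way as $v^+$, we obtain
\begin{equation}\label{second}
w(U)\le\frac{C_k}N+\big(C\Lambda_k^{(2)}+o(1)\big)w^+(U),\qquad
\Lambda_k^{(2)}=\sum_a\E^a\sum_{j,l}\sup_{u_j,u_l}\partial_j\Phi_k\ \sup_{u_j,u_l}\partial_l\Phi_k,
\end{equation}
for $|U|\le\sqrt N/4$, with $C$ independent of $k$.

By \eqref{distort}, the terms with $j=l$ contribute at most $\Lambda_k$. For $j\ne l$, let $v$ be their last common ancestor, at depth $s$. Let $\Phi^{(1)}$ and $\Phi^{(2)}$ be the maps of the subtrees of the two children of $v$ that lead to $j$ and $l$. The chain rule and \eqref{distort} give
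\[
\partial_j\Phi_k\le\partial_v^*\Phi_s\cdot\partial_j^*\Phi^{(1)},\qquad \partial_l\Phi_k\le\partial_l^*\Phi^{(2)}.
\]
The three factors do not depend on $(u_j,u_l)$, and they involve disjoint parts of the tree. The number of pairs of children has bounded mean. Hence
\[
\Lambda_k^{(2)}\le\Lambda_k+C\sum_{s<k}\Lambda_s\Lambda_{k-s-1}^2,
\]
which tends to zero by \eqref{summable}. For a large fixed $k$, \eqref{second} becomes $w(U)\le C/N+\frac12w^+(U)$. Iterating $\lceil\log^2N\rceil$ times and using $w\le1$ gives $w(\emptyset)=O(1/N)$. This completes the proof of Theorem \ref{thm:threshold}. \qed

\appendix

\section{Existence of the Limiting Free Energy}\label{app}

Here we prove Proposition \ref{prop:limit}. By \eqref{conc}, it suffices to show that $f_N=\E F_N(\beta)/N$ converges in the Poisson model. Coupling the edge processes gives
\begin{equation}\label{slow}
|f_N-f_{N'}|\le C(1+|N-N'|)/N .
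\end{equation}

Fix $k\in\{2,3\}$, and take $k$ disjoint copies of $[N]$ with their blocks. Let $\nu_0$ give mass $\theta_eN^{1-p}$ to each tuple lying in one copy. Let $\nu_1$ give mass $\theta_e(kN)^{1-p}$ to every tuple. Let $\mathcal F(s,h)$ be the expected log-partition function with intensity $(1-s)\nu_0+s\nu_1$ and field $h$. The two intensities have the same total mass, so
\[
\partial_s\mathcal F=\sum_e(\nu_1(e)-\nu_0(e))\,\E\log(1+t\av{x_e}).
\]
Replace $\av{x_e}$ by the product of its marginals. By \eqref{factor}, the error is at most $CN\E\Var(\bar x)$, and its integral over $h\in[0,1]$ is $O(1)$.

Expand the logarithm as a power series. The $r$th term is $N(-1)^{r+1}t^r/r$ times the expectation of a fixed polynomial in the variables $z_{r,a,j}=N^{-1}\sum_im_i^r$, where the sum is over block $a$ of copy $j$. This polynomial vanishes when its arguments do not depend on $j$. By symmetry, it vanishes at their means.

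Each such variable $z$ lies in $[0,1]$ and is nondecreasing in $h$. Let $\bar z(h)$ be its average over $[h,h+N^{-1/4}]$. Then $\int_0^1|z-\bar z|\,dh\le N^{-1/4}$. By \eqref{smooth} and the Poincar\'e inequality, $\Var\bar z\le Cr^2N^{-1/2}$. So $\int_0^1\E|z-\E z|\,dh\le CrN^{-1/4}$. Summing over $r$ gives
\[
\int_0^1\int_0^1|\partial_s\mathcal F|\,ds\,dh\le CN^{3/4}.
\]
Hence some $h\le N^{-1/8}$ satisfies $|\mathcal F(1,h)-\mathcal F(0,h)|\le CN^{7/8}$. Removing this field costs $O(N^{7/8})$, so $|f_{kN}-f_N|\le CN^{-1/8}$.

It follows that $|f_{2^i3^jN}-f_N|\le CN^{-1/8}$ for all $i,j\ge0$. Since $\log2/\log3$ is irrational, the ratios of consecutive integers of the form $2^i3^j$ tend to one. With \eqref{slow}, this gives $\limsup_{N'}|f_{N'}-f_N|\le CN^{-1/8}$. So $f_N$ converges. The limit is convex in $\beta$ because each $F_N$ is. \qed

\end{document}
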